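\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ext}{{\textstyle\bigwedge^2}}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\Sep}{Sep}
\DeclareMathOperator{\Maj}{Maj}

\begin{document}
\title{On the Turing complexity of learning finitely generated rings, fields, and nilpotent groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complexity of Learning Finitely Generated Structures}
\institute{}
\maketitle

\begin{abstract}
Bazhenov and San Mauro built two computable structures which can be told apart in the limit, but not by a computable learner. We show that this phenomenon occurs, in full generality, in finitely generated algebra. For every learnable finite family $\K$ of computable structures, there is a finitely generated integral domain $\B$ such that the pair $\{\Z[t],\B\}$ is learned by exactly the same oracles as $\K$. In particular, $\B$ can be chosen so that the pair is learnable, but only by learners which compute the Halting set. The same holds for finitely generated fields, with the function field of a fixed elliptic curve in place of $\Z[t]$, and for finitely generated torsion-free nilpotent groups of class $2$, with a fixed such group. In contrast, a learnable pair of finitely generated fields of characteristic zero is computably learnable if one of them is a number field or the function field of a curve of genus at least $2$ over $\Q$.
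\end{abstract}

\section{Introduction}

Algorithmic learning theory, which goes back to Gold~\cite{Gold}, asks what can be identified in the limit from a growing supply of data. In the paradigm of~\cite{FKS,BFS}, the data are the finite pieces of a countable structure taken from a known family, and the conjectures of the learner must converge to the isomorphism type of that structure.

Even for finite families, learning may be possible without being effective. Bazhenov and San Mauro~\cite{BS} proved that $\mathbf{0}'$ learns every learnable finite family of computable structures, and they built a learnable pair with no computable learner. They asked whether an intermediate degree could replace $\mathbf{0}'$. Sharp bounds on the oracles needed to separate structures at higher levels have since been found by Harrison-Trainor~\cite{HT} and by Andrews, Gonzalez, and Zhu~\cite{AGZ}. Kalimullin~\cite{Kal} studied closely related classes of oracles in connection with categoricity. The lower bounds in these works come from structures with infinitely many components, designed to store noncomputable information. The usual codings into groups, rings, and fields~\cite{HKSS,MPSS} turn such examples into infinitely generated ones. So these results do not tell whether the phenomenon occurs for the objects of classical algebra, which are given by finitely many equations.

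In this paper, we prove that it does, and that nothing is lost in the passage. Call the set of oracles which learn a family its \emph{spectrum}. The spectrum of every learnable finite family of computable structures is the spectrum of a pair $\{\Z[t],\B\}$, where $\B$ is a finitely generated domain. It is also the spectrum of a pair of finitely generated fields, and of a pair of finitely generated torsion-free nilpotent groups of class~$2$ (Theorem~\ref{thm:main}). In each class, the question of~\cite{BS} therefore has a negative answer. For instance, isomorphism of finitely generated nilpotent groups is decidable from presentations~\cite{GS}; yet there are two such groups which can be told apart in the limit from their multiplication tables, and only with the help of the Halting set.

The source of the complexity is Hilbert's tenth problem, but its undecidability is not enough: the ring $\Z$ never needs an oracle against another finitely generated domain. What matters is geometry. The ring obtained from $\Z[t]$ by inverting $t(t-1)\cdots(t-k+1)$ realizes all spectra when $k\leq 1$, and never needs an oracle against such a domain when $k\geq 2$. Our field is the function field of an elliptic curve, and no curve of higher genus would work (Theorem~\ref{thm:tame}).

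For a finitely generated structure, the relevant issue is whether its embeddings are existentially closed, as in the work of Harrison-Trainor and Ho~\cite{HH} on Scott sentences. We need pairs $\A,\B$ such that no embedding of $\A$ in $\B$ is existentially closed, while some embeddings come noncomputably close to being so. Our way of evaluating integer polynomials inside rings and function fields is adapted from Denef~\cite{Denef}, and quadratic equations were coded in nilpotent groups in~\cite{Rem,DLS}. The additional difficulty here is to \emph{hide} the solutions of the equations, so that no simple element of $\B$ reveals them, while keeping control of \emph{all} embeddings of $\A$.

\section{Preliminaries}

Our computability-theoretic notation follows~\cite{Soare}. We use the Davis--Putnam--Robinson--Matiyasevich (DPRM) theorem~\cite{Mat}: every c.e.\ subset of $\Z^k$ is, uniformly, a projection of the set of integer zeros of a polynomial over $\Z$.

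\subsubsection*{Computable structures.}
All structures are countably infinite. Rings are commutative with $1$, and fields carry the operation $x^{-1}$, with $0^{-1}=0$. A learner sees an operation through its graph. This does not affect which relations are existentially definable, so we use terms freely. Finitely generated rings, fields, and nilpotent groups have computable copies, and we identify them with such copies. Finitely generated rings and nilpotent groups are finitely presented.

\subsubsection*{Infinitary formulas.}
A \emph{$\Sigma^c_2(X)$ sentence} is an $X$-c.e.\ disjunction of sentences $\exists\bar x\,\psi(\bar x)$, where the $\psi$ are uniformly $X$-c.e.\ conjunctions of finitary universal formulas. We write $\Sep(\A,\B)$ for the set of oracles $X$ such that some $\Sigma^c_2(X)$ sentence is true in $\A$ and false in $\B$. Existential formulas are always finitary.

\subsection{The learning framework}

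Let $\K$ be a finite family of pairwise nonisomorphic computable structures. A \emph{learner} is a function from finite structures to conjectures. It \emph{learns} $\K$ if, for every copy $\mathcal S$ with domain $\omega$ of a member of $\K$, its conjectures on the restrictions of $\mathcal S$ to $\{0,\dots,n\}$ eventually name that member. The \emph{spectrum} $\Sp(\K)$ is the set of oracles which compute a learner for $\K$, and $\K$ is \emph{learnable} if $\Sp(\K)\neq\emptyset$. Since $\Sigma^c_2(X)$ sentences are closed under finite conjunctions, the characterization of~\cite{BFS}, as stated in~\cite[Theorem~2.1]{BS}, reads as follows.

\begin{theorem}[Bazhenov, Fokina, San Mauro]\label{thm:BFS}
$\Sp(\K)$ is the intersection of the sets $\Sep(\A,\B)$, over all distinct $\A,\B\in\K$.
\end{theorem}

Fix a tuple $\bar a$ from $\A$. An \emph{obstruction} for a tuple $\bar b$ from $\B$ of the same length is an existential formula which is true of $\bar b$ in $\B$ and false of $\bar a$ in $\A$. A finite set $F\subseteq\B$ \emph{blocks} $\bar b$ if no homomorphism $\B\to\A$ sending $\bar b$ to $\bar a$ is injective on $F$.

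\begin{lemma}\label{lem:obs}
Let $\A$ and $\B$ be computable.
\begin{enumerate}
\item[(a)] $X\in\Sep(\A,\B)$ if and only if, for some $\bar a$, the oracle $X$ computes an obstruction for each $\bar b$. If $\A$ is finitely generated, any generating tuple can serve as $\bar a$.
\item[(b)] Let $\bar a$ generate $\A$. If $\A$ does not embed in $\B$, then $\Sep(\A,\B)$ contains all oracles. If $\A$ has finitely many embeddings in $\B$, or if the existential type of $\bar a$ is computable, then $\Sep(\A,\B)$ is empty or contains all oracles.
\item[(c)] If $\A$ and $\B$ are finitely presented groups or rings, one can pass effectively from an obstruction for $\bar b$ to a set blocking $\bar b$, and back.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given obstructions $\theta_{\bar b}$, use the sentence $\exists\bar x\bigwedge_{\bar b}\neg\theta_{\bar b}(\bar x)$. Conversely, take a disjunct $\exists\bar x\,\psi$ which is true in $\A$ with witness $\bar c$. For each $\bar b$, search for a conjunct of $\psi$ which fails at $\bar b$; its negation is an obstruction. If $\bar c=\bar\tau(\bar a)$ for terms $\bar\tau$, take the obstruction $\theta$ found for $\bar\tau(\bar b)$ and use $\theta(\bar\tau(\bar x))$.

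(b) If $\bar a\mapsto\bar b$ does not define an embedding, a search finds a quantifier-free obstruction. Finitely many other tuples can be handled by a table. If the existential type of $\bar a$ is computable, then being an obstruction is a c.e.\ property.

(c) Given an obstruction, find witnesses for it in $\B$, and let $F$ consist of the values of all its subterms. Given $F$, write the formula saying that there are elements which satisfy the defining relations of $\B$, on which the words for $\bar b$ take the values $\bar x$ and the words for $F$ take distinct values. \qed
\end{proof}

A function $g\colon\omega\to\omega$ is \emph{limitwise monotonic} if $\{(n,s): s<g(n)\}$ is c.e. Let $\Maj(g)$ be the set of oracles which compute a \emph{majorant} of $g$, i.e., a function $h\geq g$. An example is the \emph{settling time} of a c.e.\ set $W$, which maps $n$ to the least $s$ with $W_s\cap[0,n]=W\cap[0,n]$. In this case, $\Maj(g)$ is the cone above $W$.

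The next normal form is auxiliary, and we claim no novelty for it: a choice of obstructions is essentially a weak selector function in the sense of~\cite{Kal}.

\begin{lemma}\label{lem:nf}
If $\K$ is learnable, then $\Sp(\K)=\Maj(g)$ for some limitwise monotonic $g$.
\end{lemma}
\begin{proof}
As $\Maj(g)\cap\Maj(g')=\Maj(\max(g,g'))$, it suffices to treat a nonempty set $\Sep(\A,\B)$. Fix $\bar a$ for which every $\bar b$ has an obstruction, and let $\bar a_k$ be $\bar a$ followed by the first $k$ elements of $\A$. Let $\theta_{\bar b,s}$ be the conjunction of those among the first $s$ existential formulas which hold of $\bar b$ with witnesses below $s$. Let $g_k(n)$ be the least $s$ such that $\A\not\models\theta_{\bar b,s}(\bar a_k)$ for each of the first $n$ tuples $\bar b$. The $g_k$ are nondecreasing and uniformly limitwise monotonic, and Lemma~\ref{lem:obs}(a) gives $\Sep(\A,\B)=\bigcup_k\Maj(g_k)$.

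Let $\beta$ be the settling time of $\emptyset'$. Replacing $g_k(n)$ by $\max(g_k(n),\beta(k))$ does not change $\Maj(g_k)$. After doing so, put $g(n)=\min_{k\leq n}g_k(n)$. Clearly $\Maj(g_k)\subseteq\Maj(g)$. Conversely, let $h\geq g$, and let $\kappa(n)$ be the least $k$ with $g_k(n)\leq h(n)$. The relation $\kappa(n)\geq k$ is c.e.\ in $h$. If $\kappa$ is unbounded, then $h$ computes a majorant of $\beta$, hence $\emptyset'$, hence $g_0$. Otherwise, let $k=\limsup\kappa$. Then $h\geq g_k$ on an infinite $h$-c.e.\ set, so $h$ computes a majorant of the nondecreasing function $g_k$. \qed
\end{proof}

\section{Structures for which no oracle is needed}

We begin with the positive result, which shows where examples cannot be found. Let $\Z_{[k]}$ denote the ring $\Z[t,1/(t(t-1)\cdots(t-k+1))]$.

\begin{theorem}\label{thm:tame}
Let $\{\A,\B\}$ be a learnable pair of finitely generated computable structures. It is computably learnable in each of the following cases.
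\begin{enumerate}
\item[(a)] Both are domains of characteristic zero, and $\A$ is either algebraic over $\Z$ or equal to $\Z_{[k]}$ for some $k\geq2$.
\item[(b)] Both are fields of characteristic zero, and $\A$ is either a number field or the function field of a curve of genus at least $2$ over $\Q$.
\item[(c)] Both are groups, and $\A$ is abelian.
\end{enumerate}
\end{theorem}
\begin{proof}
If an existential sentence holds in just one of $\A,\B$, then this sentence and its negation give a computable learner. In case (c) we may thus assume that $\B$ is abelian. Then all existential types are computable, because Presburger arithmetic is decidable, and Lemma~\ref{lem:obs}(b) applies in both directions.

In cases (a) and (b), some generating tuple $\bar a$ of $\A$ satisfies a finite system of equations which has finitely many solutions in each member of the class. This is clear in the algebraic cases. For $\Z_{[k]}$, it holds because $x+y=1$ has finitely many solutions in units of a finitely generated domain of characteristic zero~\cite{Lang}. For curves, it is Faltings' theorem over finitely generated fields~\cite{Faltings}.

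If $\A$ does not embed in $\B$, each of the solutions in $\B$ has a quantifier-free obstruction. So a single existential sentence holds in $\A$ and fails in $\B$. Now suppose that $\A\subseteq\B$. There are finitely many embeddings of $\A$ in $\B$, and of $\A$ in itself. If $\B$ embeds in $\A$, then $\B$ is algebraic over $\A$, so each embedding $\A\to\A$ has finitely many extensions to $\B$. Hence there are finitely many embeddings in both directions, and Lemma~\ref{lem:obs}(b) applies. \qed
\end{proof}

\section{Structures which realize every spectrum}

Just beyond the cases of Theorem~\ref{thm:tame}, everything that can happen for finite families does happen.

\begin{theorem}\label{thm:main}
Let the class $\mathfrak C$ and the structure $\A\in\mathfrak C$ be as in one of the following items.
\begin{enumerate}
\item[(a)] $\mathfrak C$ consists of the finitely generated domains of characteristic zero, and $\A$ is $\Z[t]$ or $\Z[t,t^{-1}]$.
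\item[(b)] $\mathfrak C$ consists of the finitely generated fields of characteristic zero, and $\A$ is the function field of $y^2=x^3-3$ over $\Q$.
\item[(c)] $\mathfrak C$ consists of the finitely generated torsion-free nilpotent groups of class $2$, and $\A$ is the group of Hirsch length $65$ defined in Section~\ref{sec:groups}.
\end{enumerate}
Then, for every learnable finite family $\K$ of computable structures, there is $\B\in\mathfrak C$, not isomorphic to $\A$, such that $\Sp(\{\A,\B\})=\Sp(\K)$.
\end{theorem}

By Lemma~\ref{lem:nf}, it is enough to fix an arbitrary limitwise monotonic $g$ and to build $\B$ with $\Sp(\{\A,\B\})=\Maj(g)$. We first develop the common tools, and then treat the three classes in turn.

\subsection{Preliminaries of the constructions}

We code $g$ by the c.e.\ set
\[
D=\{(p,np+1) : 1\leq n<p\leq n+1+g(n)\}.
\]
Each $(p,q)\in D$ is a coprime pair with $p<q\leq p^2$. The line $q-np=1$ meets $D$ in a finite set, whose size is governed by $g(n)$. The other lines do no harm:

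\begin{lemma}\label{lem:lines}
Given $\alpha,\beta\in\Z$, any majorant $h$ of $g$ computes a number $L$ such that $p\leq L$ whenever $(p,q)\in D$ and $\alpha p+\beta q=\pm1$.
\end{lemma}
\begin{proof}
Write $q=np+1$, so that $p(\alpha+\beta n)=\pm1-\beta$. If $\alpha+\beta n\neq0$, then $p\leq|\beta|+1$. Otherwise $\beta=\pm1$ and $n=|\alpha|$, so $p\leq|\alpha|+1+h(|\alpha|)$. \qed
\end{proof}

Each construction is verified by the following criterion.

\begin{lemma}\label{lem:crit}
Let $\A,\B$ be finitely generated and computable, let $\bar a$ generate $\A$, and suppose that $\B$ does not embed in $\A$. Then $\Sp(\{\A,\B\})=\Maj(g)$, provided that the following hold.
\begin{enumerate}
\item[(U)] Every majorant of $g$ computes an obstruction for each $\bar b$.
\item[(L)] There is a computable sequence $(\bar b_n)_{n\geq1}$ such that, from $n$ and an existential formula $\theta$ true of $\bar b_n$, one can compute $R$ with this property: if $(p,np+1)\in D$ for some $p>R$, then $\A\models\theta(\bar a)$.
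\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:obs}(b) and Theorem~\ref{thm:BFS}, the spectrum is $\Sep(\A,\B)$. By (U), it contains $\Maj(g)$. By (L), an obstruction for $\bar b_n$ yields a bound $R\geq g(n)$. \qed
\end{proof}

For groups and rings, Lemma~\ref{lem:obs}(c) lets us work with finite sets $F\subseteq\B$ instead of formulas. In (L), we then need a homomorphism $\B\to\A$ which sends $\bar b_n$ to $\bar a$ and is injective on $F$.

The rest of this subsection is used for rings and fields. An integer vector $N$ is \emph{$R$-generic} if $v\cdot N\neq0$ for every nonzero integer vector $v$ with entries in $[-R,R]$.

By DPRM, choose a polynomial $f_0(Y_1,Y_2,Z_1,\dots,Z_l)$ which is solvable in integers $Z_i$ exactly when $(|Y_1|,|Y_2|)=(kp,kq)$ for some $k\geq1$ and $(p,q)\in D$. Substitute $Z_i=Y_{3i}Y_{3i+1}-Y_{3i+2}$, and put $m=3l+2$. The product of the resulting polynomial over all sign changes of $Y_1,\dots,Y_m$ has the form $f(Y_1^2,\dots,Y_m^2)$, with $f$ a polynomial over $\Z$.

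Let $M=m+3$. Call $N\in\Z^M$ \emph{admissible} if its entries are nonzero, the numbers $y_j=|N_{3+j}/N_3|$ for $1\leq j\leq m$ are integers, and
\[
f(y_1^2,\dots,y_m^2)=0,\qquad |N_3|=|N_1|\,y_2=|N_2|\,y_1 .
\]
In this case $(y_1,y_2)=(kp,kq)$ for some $k\geq1$ and $(p,q)\in D$. Hence, for some integer $\lambda\geq1$,
\begin{equation}\label{eq:dir}
|N_1|=\lambda p,\qquad |N_2|=\lambda q,\qquad |N_3|=\lambda kpq .
\end{equation}
We call $(p,q)$ the \emph{direction} of $N$.

\begin{lemma}\label{lem:adm}
\begin{enumerate}
\item[(a)] Given $v\in\Z^M$, any majorant of $g$ computes $L$ such that every admissible $N$ with $v\cdot N=1$ has a direction $(p,q)$ with $p,q\leq L$.
\item[(b)] If $(p,q)\in D$ and $p>2R$, then there is an $R$-generic admissible $N$ with $(N_1,N_2)=(p,q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) As $q\leq p^2$, it suffices to bound $p$. The number $\lambda$ in (\ref{eq:dir}) divides all entries of $N$, so $\lambda=1$. Thus $1=\pm v_1p\pm v_2q+cpq$ for some $c\in\Z$. If $c=0$, apply Lemma~\ref{lem:lines}. Otherwise $pq\leq(|v_1|+|v_2|+1)q$.

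(b) Take $k>R$, put $(y_1,y_2)=(kp,kq)$, and choose integers $z_i$ such that $f_0(y_1,y_2,\bar z)=0$. Regard $y_{3i},y_{3i+1}$ as parameters and put $y_{3i+2}=y_{3i}y_{3i+1}-z_i$. A linear relation among $1,y_1,\dots,y_m$ which involves some $y_j$ with $j\geq3$ is a nontrivial polynomial condition on the parameters. So we can choose them to make all $y_j$ positive and to violate all such relations with coefficients in $[-R,R]$. A relation $\gamma+k(\alpha p+\beta q)=0$ with coefficients in $[-R,R]$ is trivial, since $k\mid\gamma$ and then $p\mid\beta$. Therefore $(1,y_1,\dots,y_m)$ is $R$-generic.

The vector $N=(p,q,kpq,kpq\,y_1,\dots,kpq\,y_m)$ is admissible. Suppose that $v\cdot N=0$, where $v$ has entries in $[-R,R]$. As $|v_1p+v_2q|<pq$, both $v_1p+v_2q$ and $v_3+\sum_jv_{3+j}y_j$ vanish. Hence $v=0$. \qed
\end{proof}

Admissibility can be expressed by divisibility. Given nonzero elements $\xi_1,\dots,\xi_M$ of a field, put $\eta_j=\xi_{3+j}/\xi_3$, and let $H(\bar\xi)$ be the list
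\[
\eta_1,\ \dots,\ \eta_m,\quad \frac{\xi_3}{\xi_1},\quad\frac{\xi_3}{\xi_2},\quad
\frac{f(\bar\eta)}{\xi_3},\quad\frac{\xi_3/\xi_1-\eta_2}{\xi_1},\quad\frac{\xi_3/\xi_2-\eta_1}{\xi_2}.
\]

\begin{lemma}\label{lem:div}
Let $\OO$ be a domain of characteristic zero, with nonzero elements $\delta_n=\delta_{-n}$ for $n\in\Z\smallsetminus\{0\}$. Suppose that, in $\OO$,
\begin{enumerate}
\item[(i)] $\delta_n\mid\delta_{n'}$ if and only if $n\mid n'$ in $\Z$;
\item[(ii)] $\delta_{yn}/\delta_n\equiv y^2\pmod{\delta_n}$ for all $y\geq1$;
\item[(iii)] $\delta_n$ divides no nonzero integer.
\end{enumerate}
Then a vector $N\in\Z^M$ with nonzero entries is admissible if and only if all members of $H(\delta_{N_1},\dots,\delta_{N_M})$ lie in $\OO$.
\end{lemma}
\begin{proof}
By (i), the first $m+2$ members lie in $\OO$ exactly when $N_3$ divides each $N_{3+j}$, and $N_1,N_2$ divide $N_3$. Assume this. By (ii), $\eta_j\equiv y_j^2$ modulo $\delta_{N_3}$, and so also modulo $\delta_{N_1}$ and $\delta_{N_2}$. By (ii) and (iii), the last three members lie in $\OO$ exactly when $f(y_1^2,\dots,y_m^2)=0$, $(N_3/N_1)^2=y_2^2$, and $(N_3/N_2)^2=y_1^2$. \qed
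\end{proof}

\subsection{Integral domains}\label{sec:rings}

\subsubsection*{Construction.}
Let $\Lambda=\Z[x_1^{\pm1},\dots,x_M^{\pm1}]$. Let $\Lambda^+$ be the subring fixed by the involution which inverts all the variables. It is additively spanned by $1$ and the elements $\chi+\chi^{-1}$, where $\chi$ is a monomial. The products of distinct variables generate $\Lambda$ as a module over $\Z[x_1+x_1^{-1},\dots,x_M+x_M^{-1}]$, so the corresponding elements $\chi+\chi^{-1}$ generate the ring $\Lambda^+$. Put $\xi_i=(x_i-x_i^{-1})^2$ and $\Delta=\xi_1\cdots\xi_M$. The partner of $\A=\Z[t]$ is
\[
\B=\Lambda^+[H(\bar\xi)]\subseteq\Lambda^+[1/\Delta].
\]
This is a finitely generated domain of transcendence degree $M>1$, so it does not embed in $\A$. We take $\bar a=t$.

For a transcendental $s$, put $\delta_n(s)=(s^n-s^{-n})^2$. These elements satisfy the hypotheses of Lemma~\ref{lem:div} in each of $\Z[s+s^{-1}]$, $\Q[s+s^{-1}]$, and $\Z[s^{\pm1}]$. Indeed, the zeros of $\delta_n$ are the $2|n|$-th roots of unity. Moreover, $\delta_{yn}/\delta_n$ is a symmetric Laurent polynomial over $\Z$ in $s^{2n}$, whose value at $s^{2n}=1$ is $y^2$. So it is a polynomial over $\Z$ in $\delta_n$ with constant term $y^2$.

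\subsubsection*{Verification.}
We first check (L). Let $b_n=\chi_n+\chi_n^{-1}$, where $\chi_n=x_2x_1^{-n}$. Given a finite $F\subseteq\B$, write the product of its nonzero differences as $C/\Delta^k$, with $0\neq C\in\Lambda^+$. Let $R$ bound the entries of all differences of exponent vectors of $C$.

Suppose that $(p,np+1)\in D$ and $p>2R$, and take $N$ from Lemma~\ref{lem:adm}(b). Write $t=s+s^{-1}$. By Lemma~\ref{lem:div}, the substitution $x_i\mapsto s^{N_i}$ maps $\B$ into $\Z[t]$. It sends $b_n$ to $t$, since $N_2-nN_1=1$. It sends the monomials of $C$ to distinct powers of $s$, so it is injective on $F$. This proves (L), with the bound $2R$.

For (U), we need to know that there are essentially no other homomorphisms.

\begin{lemma}\label{lem:cheb}
Let $r\colon\Lambda^+\to\Z[t]$ be a homomorphism whose image is not contained in $\Z$. Then $r$ is induced by a substitution $x_i\mapsto\pm\varepsilon^{N_i}$, where $N_i\in\Z$, the element $\varepsilon$ is transcendental, and $\varepsilon+\varepsilon^{-1}\in\Z[t]$.
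\end{lemma}
\begin{proof}
Since $\Lambda$ is integral over $\Lambda^+$, the map $r$ extends to a homomorphism from $\Lambda$ to an algebraic closure $\Omega$ of $\Q(t)$. Let $\Gamma$ be the group formed by the images of the monomials. Extend the valuation $-\deg$ from $\Q(t)$ to $\Omega$. On $\overline\Q[t]$, the extended $\deg$ is the usual degree.

Each $\gamma\in\Gamma$ has $\gamma+\gamma^{-1}\in\Z[t]$. If $\deg\gamma\neq0$, then $|\deg\gamma|=\deg(\gamma+\gamma^{-1})$ is an integer. If $\deg\gamma=0$, then $\gamma+\gamma^{-1}\in\Z$, and so $\gamma\in\overline\Q$. By hypothesis the first case occurs. Choose $\varepsilon\in\Gamma$ of least positive degree. Every element of $\Gamma$ is a power of $\varepsilon$ times some $\zeta\in\Gamma\cap\overline\Q$. Now
\[
(\zeta^{-1}-\zeta)\,\varepsilon^{-1}=\bigl(\zeta\varepsilon+(\zeta\varepsilon)^{-1}\bigr)-\zeta(\varepsilon+\varepsilon^{-1})\in\overline\Q[t].
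\]
A nonzero polynomial cannot have negative degree, so $\zeta=\pm1$. \qed
\end{proof}

Let $b=C/\Delta^k\in\B$, with $C\in\Lambda^+$. Consider any homomorphism $r\colon\B\to\Z[t]$ with $r(b)=t$ and $r(\Delta)\neq0$. Then
\begin{equation}\label{eq:t}
r(C)=t\cdot r(\Delta^k),
\end{equation}
so Lemma~\ref{lem:cheb} applies. We have $r(\xi_i)=\delta_{N_i}(\varepsilon)$, and thus $N_i\neq0$. By (\ref{eq:t}), the polynomial $\varepsilon+\varepsilon^{-1}$ generates the field $\Q(t)$. Hence it has degree $1$ in $t$, and $\Q[t]=\Q[\varepsilon+\varepsilon^{-1}]$. The images of the members of $H(\bar\xi)$ lie in this ring, so $N$ is admissible by Lemma~\ref{lem:div}.

Compare the highest powers of $\varepsilon$ in (\ref{eq:t}). We get $(e-e')\cdot N=1$ for some exponent vectors $e$ of $C$ and $e'$ of $\Delta^k$. There are finitely many such pairs, and they can be computed from $b$. By Lemma~\ref{lem:adm}(a), a majorant of $g$ computes from $b$ a bound $L$ on the direction $(p,q)$ of $N$, independently of $r$. As $q|N_1|=p|N_2|$, the map $r$ kills the nonzero element
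\[
\Pi=\prod_{1\leq p,q\leq L}\bigl((x_1^q-x_1^{-q})^2-(x_2^p-x_2^{-p})^2\bigr)\in\Lambda^+.
\]
Therefore $\{0,\Delta\Pi\}$ blocks $b$, and (U) holds.

For $\A=\Z[t,t^{-1}]$, take $\B=\Lambda[H(\bar\xi)]$, $\bar a=(t,t^{-1})$, and $\bar b_n=(\chi_n,\chi_n^{-1})$. Every homomorphism $\Lambda\to\A$ has the form $x_i\mapsto\pm t^{N_i}$, so Lemma~\ref{lem:cheb} is not needed. The rest of the argument applies with $s=\varepsilon=t$, with $C\in\Lambda$, and with $b$ the first entry of $\bar b$. Item (a) of Theorem~\ref{thm:main} is proved. \qed

\subsection{Fields}

Let $E$ be the curve $y^2=x^3-3$, and let $E'$ be $y^2=x^3-2$. We use three known facts.
\begin{itemize}
\item The group $E(\Q)$ is trivial, and $E'(\Q)$ is infinite~\cite{Cassels}. In particular, $E$ and $E'$ are not isogenous over $\Q$.
\item A rational map from an abelian variety to an elliptic curve is a homomorphism followed by a translation. The endomorphisms of $E$ defined over $\Q$ are the multiplications by integers.
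\item A function in $\Q(E)$ which is positive on $E(\R)$ is a sum of squares, by Artin's theorem. It is then a sum of seven squares, by Colliot-Th\'el\`ene's theorem on function fields of curves over number fields~\cite{CT}.
\end{itemize}

\subsubsection*{Construction.}
Let $\A=\Q(E)$, and let $\bar a$ be the pair of coordinates of the generic point $G$. The facts above give $E(\A)=\Z G$ and $E'(\A)=E'(\Q)$. The groups $E(\R)$ and $E'(\R)$ are circles. So $E'(\Q)$ is dense in $E'(\R)$, and its $x$-coordinates are unbounded above.

Let $\OO\subseteq\A$ be the ring of functions with no pole on $E(\R)$, and put $\delta_n=1/x(nG)$. As $x>1$ on $E(\R)$, we have $\delta_n\in\OO$. The real zeros of $\delta_n$ are the $|n|$ real points killed by $n$, and each is a double zero. This gives (i) and (iii) of Lemma~\ref{lem:div}. For an integer $j\geq1$, the function $x(P)/x(jP)-j^2$ is even and vanishes at the origin, so it vanishes there to order at least $2$. Substituting $P=nG$ gives (ii).

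Let $\B_0=\Q(E^M\times E')$, with generic point $(P_1,\dots,P_M,P')$. Put $\xi_i=1/x(P_i)$, and let $\B$ be the function field over $\B_0$ of the quadric
\begin{equation}\label{eq:quad}
u_1^2+\dots+u_7^2=x(P')-\sum_{w\in H(\bar\xi)}w^2 .
\end{equation}
The field $\B$ is finitely generated, and its transcendence degree is too large for it to embed in $\A$. The quadric is geometrically rational, so every rational map from it to $E$ is constant. Hence $E(\B)=E(\B_0)=\Z P_1\oplus\dots\oplus\Z P_M$.

\subsubsection*{Verification.}
We first check (U). If $\bar b$ does not lie on $E$, then $y^2\neq x^3-3$ is an obstruction. Otherwise, find $v\in\Z^M$ with $\bar b=\sum_i v_iP_i$, and take $L$ from Lemma~\ref{lem:adm}(a). Let $\theta(x,y)$ say that there are affine points $P_1,\dots,P_M$ of $E$ with $x(P_i)\neq0$, an affine point $P'$ of $E'$, and elements $u_1,\dots,u_7$, such that (\ref{eq:quad}) holds and
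\[
(x,y)=\sum_iv_iP_i,\qquad qP_1\neq\pm pP_2\ \text{ for }1\leq p,q\leq L.
\]
This is an existential formula true of $\bar b$. Suppose that it is true of $\bar a$ in $\A$. The witnesses satisfy $P_i=N_iG$ with $N_i\neq0$, and $v\cdot N=1$, and $x(P')\in\Q$. By (\ref{eq:quad}), each member of $H(\delta_{N_1},\dots,\delta_{N_M})$ is bounded on $E(\R)$, and so lies in $\OO$. Thus $N$ is admissible. Its direction satisfies $p,q\leq L$ and $qP_1=\pm pP_2$, a contradiction. So $\theta$ is an obstruction.

For (L), we use an effective form of the Kronecker--Weyl argument. Let $C_0$ be the $\Q$-algebra generated by the coordinates of $P_1,\dots,P_M$ and by the $\xi_i$.

\begin{lemma}\label{lem:kron}
From a nonzero $c_0\in C_0$ one can compute $R\geq1$ such that $c_0(N_1G,\dots,N_MG)\neq0$ for every $R$-generic $N$.
\end{lemma}
\begin{proof}
Identify $E(\R)$ with $\R/\Z$ by the Weierstrass parametrization, which is a computable group isomorphism. Since $E(\R)^M$ is Zariski dense in $E^M$, a search finds rationals $\alpha_i$ and $0<\rho<1/2$ such that $c_0$ is defined and nonzero on the box $|z_i-\alpha_i|\leq\rho$. Choose $R$ with $\cos^{2R}(\pi\rho)<(2R+1)^{-M}$, and put
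\[
\phi(z_1,\dots,z_M)=\prod_{i}\cos^{2R}\bigl(\pi(z_i-\alpha_i)\bigr)-\cos^{2R}(\pi\rho).
\]
This trigonometric polynomial has degree $R$ in each variable, and it is negative outside the box. Its constant term is positive, as $4^{-R}\binom{2R}{R}\geq1/(2R+1)$. If $N$ is $R$-generic, this constant term equals $\int_0^1\phi(N_1z,\dots,N_Mz)\,dz$. So the curve $z\mapsto(N_1z,\dots,N_Mz)$ meets the box. \qed
\end{proof}

Let $\bar b_n$ be the coordinates of $P_2-nP_1$, and let $\theta$ be true of $\bar b_n$. Let $C_1$ be generated over $C_0$ by the coordinates of $P'$, and let $C=C_1[u_1,\dots,u_7]$. The fraction field of $C$ is $\B$. Find witnesses for $\theta$. Then compute a nonzero $c\in C$ such that $C[1/c]$ contains $\bar b_n$, the values of all subterms of $\theta$, and the inverses of their nonzero differences. It suffices to find a homomorphism $r\colon C\to\A$ with $r(c)\neq0$ and $r(P_2)-n\,r(P_1)=G$, because its extension to $C[1/c]$ then shows that $\A\models\theta(\bar a)$.

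Write $c=c'+c''u_7$, where $c',c''$ are polynomials in $u_1,\dots,u_6$ over $C_1$, and pick a nonzero coefficient $c_1\in C_1$ of $c'$ or $c''$. Expand $c_1$ over $C_0$ in a $\Q$-basis of the affine coordinate ring of $E'$, and pick a nonzero coefficient $c_0$. Take $R$ from Lemma~\ref{lem:kron}.

Suppose that $(p,np+1)\in D$ and $p>2R$. Take $N$ from Lemma~\ref{lem:adm}(b), and send $P_i$ to $N_iG$. Then $c_1$ becomes a nonzero function on $E'$ over $\A$, and the members of $H(\bar\xi)$ become bounded functions on $E(\R)$. Send $P'$ to a point of $E'(\Q)$ which is not a zero of $c_1$, and whose $x$-coordinate makes the right side of (\ref{eq:quad}) positive on $E(\R)$. The right side is now a nonzero sum of seven squares in $\A$. So (\ref{eq:quad}) becomes a smooth quadric over $\A$ with an $\A$-point, and its $\A$-points are Zariski dense. On this quadric, $c$ is a nonzero function. Sending $\bar u$ to an $\A$-point where $c$ does not vanish gives $r$. This proves (L), and item (b) of Theorem~\ref{thm:main}. \qed

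\subsection{Nilpotent groups}\label{sec:groups}

Let $V$ be a free abelian group of finite rank, and let $K\leq\ext V$ be such that $W=\ext V/K$ is torsion-free. Write $[v,v']$ for the class of $v\wedge v'$, and say that $v,v'$ \emph{commute} if it is zero. Let $\mathcal G(V,K)$ be the set $V\times W$ with the product
\[
(v,w)(v',w')=(v+v',\,w+w'+[v,v']).
\]
This is a finitely generated torsion-free nilpotent group of class at most $2$, with commutators $(0,2[v,v'])$. Call a linear map $r\colon V\to V'$ \emph{compatible} if $\ext r$ maps $K$ into $K'$. A compatible map induces a homomorphism $\mathcal G(V,K)\to\mathcal G(V',K')$, functorially. Conversely, every homomorphism between these groups maps $W$ into $W'$, since $2W$ is the commutator subgroup and $V'$ is torsion-free. The induced map $V\to V'$ is compatible, since $W'$ is torsion-free.

\subsubsection*{Construction of $\A$.}
Let $V$ have the basis $e_0,\dots,e_{11}$. Indices are taken modulo $12$, and $i,j$ are \emph{distant} if $i-j\neq0,\pm1$. Let $K$ be generated by all $e_i\wedge e_{i+1}$ and by
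\[
\ell=e_9\wedge e_{11}-e_1\wedge e_4-e_2\wedge e_5 .
\]
Then $W$ is free on the $[e_i,e_j]$ for the $53$ distant pairs other than $\{9,11\}$. Put $\A=\mathcal G(V,K)$, and let $\bar a$ be a generating tuple which includes $(e_7,0)$.

If $v\wedge w\in K$, then the coefficient of $\ell$ in $v\wedge w$ is zero. To see this, project to the pairwise distant coordinates $1,4,9,11$: the image of $\ell$ is not decomposable. Hence
\begin{equation}\label{eq:comm}
[v,w]=0\iff v_iw_j=v_jw_i\text{ for all distant }i,j .
\end{equation}
In particular, the centralizer of $e_i$ is $\langle e_{i-1},e_i,e_{i+1}\rangle$.

\begin{lemma}\label{lem:rigid}
Let $r\colon V\to V$ be compatible, with $[re_i,re_j]\neq0$ for all distant $i,j$. Then $re_i=\lambda_ie_i$ for nonzero integers $\lambda_i$, and $\lambda_1\lambda_4=\lambda_2\lambda_5=\lambda_9\lambda_{11}$.
\end{lemma}
\begin{proof}
Let $v$ be a vector with $v_i\neq0$. By (\ref{eq:comm}), a rational vector $w$ which commutes with $v$ and has $w_i=0$ lies in the span of $e_{i-1},e_{i+1}$. Suppose that $v$ commutes with two noncommuting vectors. Then its centralizer has dimension at least $3$, so it contains $e_{i-1}$ and $e_{i+1}$. This forces $v\in\Z e_i$.

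Therefore $re_i=\lambda_ie_{\pi(i)}$ with $\lambda_i\neq0$. The indices $\pi(i),\pi(i+1)$ are not distant, whereas $\pi(i-1),\pi(i+1)$ are. So $\pi$ is a rotation or a reflection of the $12$-cycle, and $\ext r$ must send $\ell$ to a nonzero multiple of $\ell$. Hence $\pi$ preserves $\{9,11\}$, which is the only pair at distance $2$ in $\ell$. The reflection $i\mapsto8-i$ sends $\{1,4\}$ to $\{7,4\}$, so $\pi$ is the identity. The equations follow. \qed
\end{proof}

\subsubsection*{Construction of $\B$.}
By DPRM, with new variables naming products, $D$ is the projection to $(z_1,z_2)$ of the integer solutions of finitely many equations $\sum_{0\leq i,j\leq k}\gamma_{ij}z_iz_j=0$, where $z_0=1$. Take the bilinear forms $\sum\gamma_{ij}x_iy_j$, together with all $x_iy_0-x_0y_i$. Let $Q_1,\dots,Q_l$ be a maximal linearly independent subset of these forms, and let $Q_0=x_0y_0$. Consider the system
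\begin{equation}\label{eq:sys}
Q_0(x,y)=1,\qquad Q_1(x,y)=\dots=Q_l(x,y)=0 .
\end{equation}
Its integer solutions have $x_0=\pm1$ and $x=y$, and the pairs $(x_1,x_2)$ which occur in them are exactly the members of $\pm D$. As the system is solvable, $Q_0,\dots,Q_l$ are linearly independent.

Put $c=e_1$, $d=e_1+e_2$, $c'=e_4$, and $d'=e_4+e_5$. Obtain $V_\B$ from $V$ by adding new basis vectors $e'$, $\bx_i,\by_i$ (for $0\leq i\leq k$), and $\bu_j,\bu_j'$ (for $0\leq j\leq l$). It is the direct sum of the \emph{blocks}
\[
S=\langle c,d,\bx_i,\bu_j\rangle,\qquad S'=\langle c',d',\by_i,\bu'_j\rangle,\qquad T=\langle e_7,e'\rangle,
\]
and seven further blocks, each spanned by one of the remaining $e_i$. Let $K_\B$ be generated by $K$ and the following relations, where $Q_j(\bx,\by)$ is evaluated with the product $\wedge$.
\begin{enumerate}
\item[(R1)] $\ext S=\ext S'=\ext T=0$ and $e'\wedge e_6=e'\wedge e_8=0$.
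\item[(R2)] $Q_0(\bx,\by)=c\wedge c'+\bu_0\wedge d'+d\wedge\bu_0'$, and $Q_j(\bx,\by)=\bu_j\wedge d'+d\wedge\bu_j'$ for $j\geq1$.
\item[(R3)] $e'\wedge\bx_1=e_7\wedge\bx_2$.
\end{enumerate}
Informally, the $c$- and $c'$-coordinates carry a solution of (\ref{eq:sys}). The $d$- and $d'$-coordinates are unconstrained by (\ref{eq:sys}), and they hide that solution.

Consider the brackets of pairs of the block generators just listed, with at least one entry new. Discard those killed by (R1), and use (R2) and (R3) to eliminate $[d,\bu_j']$ and $[e',\bx_1]$. Call the remaining brackets \emph{monomials}. Then $W_\B=\ext V_\B/K_\B$ is the direct sum of $W$ and the free abelian group on the monomials. Put $\B=\mathcal G(V_\B,K_\B)$. Its Hirsch length exceeds that of $\A$, so it does not embed in $\A$.

\subsubsection*{Verification of (U).}
Given $\bar b$, take its entry corresponding to $(e_7,0)$, and let $\alpha,\beta$ be the coordinates of this entry at $e_7,e'$. Take $L$ from Lemma~\ref{lem:lines}. Let $F$ consist of the identity and the following nontrivial commutators:
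\[
(0,2[e_i,e_j])\ \text{ for distant }i,j,\qquad(0,2[qe_7-pe',e_0])\ \text{ for }1\leq p,q\leq L^2 .
\]
Suppose that a homomorphism sends $\bar b$ to $\bar a$ and is injective on $F$. It induces a compatible surjection $r\colon V_\B\to V$, and Lemma~\ref{lem:rigid} applies to the restriction of $r$ to $V$. By (R1) and the description of centralizers,
\[
r(S)\subseteq\langle e_1,e_2\rangle,\qquad r(S')\subseteq\langle e_4,e_5\rangle,\qquad r(T)\subseteq\langle e_7\rangle .
\]
Surjectivity now gives $\lambda_9,\lambda_{11}=\pm1$, and hence $\lambda_1,\lambda_2,\lambda_4,\lambda_5=\pm1$. So $(rc,rd)$ and $(rc',rd')$ are bases of $\langle e_1,e_2\rangle$ and $\langle e_4,e_5\rangle$ over $\Z$.

Let $x_i\in\Z$ be the $rc$-coordinate of $r\bx_i$, and let $y_i\in\Z$ be the $rc'$-coordinate of $r\by_i$. The four brackets between the two bases are linearly independent. Comparing the coefficients of $[rc,rc']$ in (R2), we find that $(x,y)$ solves (\ref{eq:sys}). So $(x_1,x_2)=\pm(p,q)$ for some $(p,q)\in D$. By (R3), $re_7=\lambda pe_7$ and $re'=\lambda qe_7$ for some $\lambda\in\Z$. Since $\bar b$ is sent to $\bar a$, we have $\lambda(\alpha p+\beta q)=1$. Thus $p\leq L$ and $q\leq L^2$. But $r(qe_7-pe')=0$, which contradicts injectivity on $F$. So $F$ blocks $\bar b$.

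\subsubsection*{Verification of (L).}
Fix $(p,q)\in D$ and a solution $(x,y)$ of (\ref{eq:sys}) with $(x_1,x_2)=(p,q)$. Introduce integer \emph{parameters} $\mu_*$, $\mu_i$ (for $i\neq1,2$), $\nu_i$, and $\sigma_j$. Put
\[
\mu_1=p\mu_*,\qquad\mu_2=q\mu_*,\qquad\tau_j=Q_j(\mu,\nu)-\sigma_j .
\]
Define $r\colon V_\B\to V$ by $re_i=e_i$ for $i\neq7$, and
\begin{align*}
re_7&=pe_7, & r\bx_i&=x_ic+\mu_id, & r\bu_j&=Q_j(x,\nu)\,c+\sigma_jd,\\
re'&=qe_7, & r\by_i&=y_ic'+\nu_id', & r\bu'_j&=Q_j(\mu,y)\,c'+\tau_jd'.
\end{align*}
Expanding (R1)--(R3) shows that $r$ is compatible. We also write $r$ for the induced maps on $W_\B$ and $\B$.

\begin{lemma}\label{lem:hide}
From a nonzero element $z$ of $V_\B$ or $W_\B$ one can compute $R$ such that, whenever $p>R$, the vector $r(z)$ is a nonzero polynomial function of the parameters.
\end{lemma}
\begin{proof}
Give weight $2$ to the parameters $\sigma_j$, and weight $1$ to the other parameters. Give weight $0$ to $V$ and $e'$, weight $1$ to $\bx_i,\by_i$, and weight $2$ to $\bu_j,\bu'_j$. Grade $W_\B$ by giving weight $0$ to $W$, and giving each monomial the sum of the weights of its entries. Let $r_0$ agree with $r$ on $V$ and $e'$, and put
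\[
r_0\bx_i=\mu_id,\qquad r_0\bu_j=\sigma_jd,\qquad r_0\by_i=\nu_id',\qquad r_0\bu_j'=\tau_jd' .
\]
On $W_\B$, let $r_0$ agree with $r$ on $W$, and send each monomial $[v,w]$ to $[r_0v,r_0w]$. Then $r_0$ preserves weights. If $z_0$ is the part of $z$ of highest weight, then $r(z)$ is $r_0(z_0)$ plus terms of lower weight. The point is that $r_0$ depends on $(x,y)$ only through $p$ and $q$.

Treat $p,q$ as indeterminates. Then all the $\mu_i,\nu_i,\sigma_j$ are algebraically independent. We claim that $r_0(z_0)\neq0$. This is immediate for $V_\B$, and for the part of $W_\B$ of weight $0$. Monomials of positive weight which belong to different pairs of blocks are sent to multiples of elements in independent summands of $W$. So we may consider one pair of blocks at a time.
\begin{itemize}
\item For $S$ and a block $\langle e\rangle$, the images are $[d,e]\neq0$ times the independent polynomials $\mu_i,\sigma_j$. The case of $S'$ is the same, with $\nu_i,\tau_j$.
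\item For $T$ and $S$, the images are $[e_7,d]$ times the products of $p$ or $q$ with $\mu_i$ or $\sigma_j$. The only linear relation among these products is $q\mu_1=p\mu_2$, and $[e',\bx_1]$ was eliminated. For $T$ and $S'$, there is no relation.
\item For $S$ and $S'$, the monomials involving $c$ give $[c,d']$ times $\nu_i,\tau_j$. Those involving $c'$ give $[d,c']$ times $\mu_i,\sigma_j$. As $[d,\bu'_j]$ was eliminated, the others give $[d,d']$ times
\[
\mu_i,\quad\nu_i,\quad\sigma_j,\quad\mu_i\nu_{i'},\quad\sigma_j\nu_i,\quad\mu_i\tau_j,\quad\sigma_j\tau_{j'} .
\]
Consider a linear relation among these. The term $\mu_i\sigma_j$ occurs only in $\mu_i\tau_j$, so $\mu_i\tau_j$ has coefficient zero. Terms of the form $\sigma_j\mu_i\nu_{i'}$ occur only in the $\sigma_j\tau_{j'}$, so these have coefficient zero by the independence of the $Q_{j'}$. The remaining products are distinct terms, and the relation is trivial.
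\end{itemize}
This proves the claim.

Now give degree $1$ to $p,q$, degree $-1$ to $\mu_*$, and degree $0$ to the other parameters. Every coordinate of $r_0(z_0)$ is homogeneous. So, as a polynomial in the parameters, its coefficients are binary forms in $p,q$ over $\Z$. Compute a nonzero one. If it vanishes at a coprime pair $(p,q)$, then $p$ divides one of its nonzero coefficients. So we may let $R$ bound the absolute values of these coefficients. \qed
\end{proof}

The map $V\to V_\B$ which sends $e_7$ to $e'-ne_7$ and fixes the other $e_i$ is compatible. Let $\bar b_n$ be the image of $\bar a$ under the induced homomorphism. If $q=np+1$, then composing this map with $r$ gives the identity of $V$, so $r(\bar b_n)=\bar a$.

Given a finite $F\subseteq\B$, apply Lemma~\ref{lem:hide} to a nonzero component of $\gamma^{-1}\gamma'$, for all distinct $\gamma,\gamma'\in F$. Let $R$ be the largest of the resulting bounds. If $(p,np+1)\in D$ and $p>R$, we can choose the parameters outside the zeros of finitely many nonzero polynomials, so that $r$ is injective on $F$. This proves (L). The proof of Theorem~\ref{thm:main} is complete. \qed

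\subsection{Consequences}

\begin{corollary}
Let $\mathfrak C$ and $\A$ be as in Theorem~\ref{thm:main}. For every c.e.\ degree $\mathbf d$ there is $\B\in\mathfrak C$ such that $\{\A,\B\}$ is learned by exactly the oracles which compute $\mathbf d$. If $\mathbf d>\mathbf 0$, then every computable $\Sigma_2$ sentence true in $\A$ is true in $\B$, although no embedding of $\A$ in $\B$ is existentially closed.
\end{corollary}
\begin{proof}
Run the construction with $g$ the settling time of a c.e.\ set in $\mathbf d$. The spectrum equals $\Sep(\A,\B)$, and every tuple of $\B$ has an obstruction. \qed
\end{proof}

Taking $\mathbf d=\mathbf 0'$ shows that the upper bound of~\cite{BS} is optimal inside each of the three classes. We can also measure how hard it is to recognize learnability from a presentation. Here, a pair of isomorphic rings counts as not learnable.

\begin{corollary}
Given a finite presentation of a domain $\B$ of characteristic zero, deciding whether $\{\Z[t],\B\}$ is learnable is $\Pi^0_3$-complete. Deciding whether it is computably learnable is $\Sigma^0_3$-complete.
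\end{corollary}
\begin{proof}
Being an obstruction is a conjunction of a $\Sigma^0_1$ and a $\Pi^0_1$ condition. So the upper bounds follow from Lemma~\ref{lem:obs}(a), applied to generating tuples.

The construction of Section~\ref{sec:rings} is uniform in an index for $g$, since a presentation of $\B$ can be computed from its generators by elimination over $\Z$~\cite{GTZ}. It also makes sense if $g$ takes the value $\infty$. In that case the proof of (L) is unchanged, and it shows that $b_n$ has no obstruction when $g(n)=\infty$.

If $g$ lists the complement of $W_e$ in increasing order, with value $\infty$ once the complement is exhausted, then the pair is learnable exactly when $W_e$ is coinfinite. If $g$ is the settling time of $W_e$, then the pair is computably learnable exactly when $W_e$ is computable. These properties are $\Pi^0_3$-complete and $\Sigma^0_3$-complete, respectively~\cite{Soare}. \qed
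\end{proof}

\section{Conclusion}

We close with two directions that our arguments do not settle.

The first concerns function fields of curves over $\Q$. In genus at least $2$ no oracle is needed, while one curve of genus $1$ realizes every spectrum. We do not know what happens for $\Q(t)$. Our proof uses the fact that the auxiliary variables of a quadric create no new points on an elliptic curve. They do create many new embeddings of $\Q(t)$, so another way of hiding solutions would be needed.

The second concerns small groups. Abelian groups need no oracle, and our nilpotent group has Hirsch length $65$, most of which serves to make it rigid. It would be interesting to know whether the integral Heisenberg group already belongs to a learnable pair of finitely generated nilpotent groups with no computable learner.

\begin{thebibliography}{99}

\bibitem{AGZ} Andrews, U., Gonzalez, D., Zhu, H.: Infinite belligerent jump inversion and computable Scott analysis. arXiv:2607.10935 (2026)

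\bibitem{BFS} Bazhenov, N., Fokina, E., San Mauro, L.: Learning families of algebraic structures from informant. Inform. and Comput. \textbf{275}, 104590 (2020)

\bibitem{BS} Bazhenov, N., San Mauro, L.: On the Turing complexity of learning finite families of algebraic structures. arXiv:2106.14515 (2021)

\bibitem{Cassels} Cassels, J.W.S.: The rational solutions of the Diophantine equation $Y^2=X^3-D$. Acta Math. \textbf{82}, 243--273 (1950)

\bibitem{CT} Colliot-Th\'el\`ene, J.-L.: Appendix to Kato, K., A Hasse principle for two dimensional global fields. J. Reine Angew. Math. \textbf{366}, 142--183 (1986)

\bibitem{Denef} Denef, J.: The Diophantine problem for polynomial rings and fields of rational functions. Trans. Amer. Math. Soc. \textbf{242}, 391--399 (1978)

\bibitem{DLS} Duchin, M., Liang, H., Shapiro, M.: Equations in nilpotent groups. Proc. Amer. Math. Soc. \textbf{143}, 4723--4731 (2015)

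\bibitem{Faltings} Faltings, G.: Complements to Mordell. In: Faltings, G., W\"ustholz, G. (eds.) Rational Points. Vieweg (1984)

\bibitem{FKS} Fokina, E., K\"otzing, T., San Mauro, L.: Limit learning equivalence structures. Proc. Mach. Learn. Res. \textbf{98}, 383--403 (2019)

\bibitem{GTZ} Gianni, P., Trager, B., Zacharias, G.: Gr\"obner bases and primary decomposition of polynomial ideals. J. Symbolic Comput. \textbf{6}, 149--167 (1988)

\bibitem{Gold} Gold, E.M.: Language identification in the limit. Inform. and Control \textbf{10}, 447--474 (1967)

\bibitem{GS} Grunewald, F., Segal, D.: Some general algorithms. II: Nilpotent groups. Ann. of Math. \textbf{112}, 585--617 (1980)

\bibitem{HT} Harrison-Trainor, M.: Unfriendly jump inversions. arXiv:2505.23613 (2025)

\bibitem{HH} Harrison-Trainor, M., Ho, M.-C.: On optimal Scott sentences of finitely generated algebraic structures. Proc. Amer. Math. Soc. \textbf{146}, 4473--4485 (2018)

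\bibitem{HKSS} Hirschfeldt, D.R., Khoussainov, B., Shore, R.A., Slinko, A.M.: Degree spectra and computable dimensions in algebraic structures. Ann. Pure Appl. Logic \textbf{115}, 71--113 (2002)

\bibitem{Kal} Kalimullin, I.Sh.: Degrees of selector functions and relative computable categoricity. arXiv:2305.18581 (2023)

\bibitem{Lang} Lang, S.: Integral points on curves. Publ. Math. IH\'ES \textbf{6}, 27--43 (1960)

\bibitem{Mat} Matiyasevich, Yu.V.: Hilbert's Tenth Problem. MIT Press (1993)

\bibitem{MPSS} Miller, R., Poonen, B., Schoutens, H., Shlapentokh, A.: A computable functor from graphs to fields. J. Symb. Log. \textbf{83}, 326--348 (2018)

\bibitem{Rem} Remeslennikov, V.N.: An algorithmic problem for nilpotent groups and rings. Siberian Math. J. \textbf{20}, 761--764 (1979)

\bibitem{Soare} Soare, R.I.: Turing Computability: Theory and Applications. Springer (2016)

\end{thebibliography}

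\end{document}
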